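# How Much Repelling Interactions Can Accelerate Consensus Tracking in Unit-Weight Open Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The tracking conditions of Xue, Xiong and Song for open multi-agent systems (OMASs) depend on the margin of the stabilizing modes, that is, the smallest real part in the spectrum of their grounded Laplacians. These modes are required to be cooperative, so with one leader and unit weights their margin is at most 1. We determine how much is gained by dropping this requirement. Consider digraphs with $N$ followers, edge weights $\pm1$ and at most $m$ repelling edges. For large $N$ and $1\le m\le N^{2-\delta}$, the largest margin equals

$$\frac{\max\{N^{1/2},(Nm)^{1/3}\}}{\sqrt{1+|\ln(m/\sqrt N)|}}$$

up to factors depending only on $\delta>0$. In particular, a single repelling edge in a suitably designed digraph gives a margin of order $\sqrt{N/\ln N}$. With no restriction on $m$, the optimal order is $N/\sqrt{\ln N}$. The gain and activation time ratio thresholds for slowly switching OMASs improve accordingly, and a two-mode system shows that they cannot improve further in general.

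**Keywords:** Open multi-agent systems, repelling interactions, grounded Laplacian, convergence rate, fundamental limitations.

## 1. Introduction

In an open multi-agent system (OMAS), agents arrive and depart while the network is operating (Hendrickx and Martin, 2016). Xue, Xiong and Song (2025) studied leader tracking in such systems when migration creates repelling edges. They observed that a mode with more repelling than cooperative edges is unstable, and they offset such modes by activating purely cooperative ones for long enough. Their Assumption 2 excludes the remaining modes, in which repelling edges are present but not in the majority.

Their gain condition and their activation time ratio condition are both governed by the margin of the stabilizing modes. A cooperative mode has margin at most 1, because the leader pulls on each follower with at most unit weight; see Pirani and Sundaram (2016) for the undirected case. It is therefore natural to ask whether the excluded modes can be better stabilizers, and by how much.

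Work on repelling Laplacians has mostly asked how much negative weight a network can tolerate (Ahmadizadeh et al., 2017; Shi et al., 2019). The signed OMAS results of Sekercioglu et al. (2026) concern the different, opposing, interaction rule. Negative weights are known to be useful at times, for example in fastest averaging (Xiao and Boyd, 2004). The closest work is that of Nishikawa and Motter (2006, 2010). They showed that optimally synchronizable networks are typically nondiagonalizable, and that edges of weight $-1$ can reduce the normalized spread of the Laplacian spectrum. Wu et al. (2026) study the first-order effect of weakening a directed edge. To our knowledge, no earlier work gives an unbounded speed-up over all cooperative unit-weight networks, or an order-sharp limit in terms of the number of repelling edges.

Our contributions, all for one leader and weights $\pm1$, are the following.

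1. We construct digraphs attaining the margins stated in the abstract. They use repelling edges to cancel a feedback loop exactly.
2. We prove matching upper bounds for large $N$, both for $1\le m\le N^{2-\delta}$ and for unrestricted $m$. No structure is assumed of the digraph.
3. We deduce improved gain and ratio conditions for OMASs with a sufficiently long average dwell time. They are optimal when the destabilizing mode is one in which the leader repels every follower.

Section 2 describes the model. Section 3 contains the constructions, the bounds and their consequences. Section 4 works out a six-agent example, and Section 5 concludes.

*Notations:* $\mathbf 1$ is the vector of ones, $\|\cdot\|$ the 2-norm, $\|\cdot\|_F$ the Frobenius norm, and $\alpha(\cdot)$ the spectral abscissa. Absolute values of matrices and inequalities between them are entrywise. $[P]$ equals 1 if $P$ holds and 0 otherwise. $C$ denotes a positive absolute constant that may change between occurrences, and $a\asymp b$ means $b/C\le a\le Cb$.

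## 2. Preliminaries

### 2.1 System formulation

**1) Topology setting:** A *mode* is a signed digraph on a leader $0$ and followers $1,\dots,N$. The edge from follower $j$ to follower $i$ has weight $a_{ij}\in\{0,\pm1\}$, with $a_{ii}=0$. The edge from the leader to $i$ has weight $d_i\in\{0,\pm1\}$. Edges of weight $-1$ are *repelling*, and a mode without them is *cooperative*.

Call $r_i=d_i+\sum_ja_{ij}$ the *rate* of $i$. With $W=[a_{ij}]$ and $D=\mathrm{diag}(r_i)$, the grounded repelling Laplacian is $Z=D-W$. If $m_i$ repelling edges enter $i$, then

$$Z\mathbf 1=d,\qquad \sum_j|a_{ij}|\le r_i+2m_i. \tag{1}$$

**2) Agent dynamics:** We use the tracking error system of Xue, Xiong and Song (2025). A switching signal $\sigma$ takes values in a finite set $\mathcal P$ of modes, possibly of different sizes, and

$$\begin{aligned}
\dot\varepsilon&=(I\otimes A-\kappa Z_{\sigma(t)}\otimes I)\,\varepsilon+h(t),\\
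\varepsilon(t_k^+)&=\Xi_{\sigma(t_k^+),\sigma(t_k^-)}\,\varepsilon(t_k^-)+\Phi_k .
\end{aligned} \tag{2}$$

Here $A$ is the common open-loop matrix, $\alpha(A)\ge0$, and $\kappa>0$ is the coupling gain ($-\varrho$ in their notation). The given matrices $\Xi$ describe migration at the switching instants $t_k$. The perturbations $h$ and $\Phi_k$ are bounded.

### 2.2 Related concepts

**Definition 1.** The *margin* of a mode is $\lambda(Z)=-\alpha(-Z)$. The largest margin among modes with $N$ followers and at most $m$ repelling edges is $\Lambda(N,m)$.

There are $N^2$ possible edges, so $\Lambda(N,N^2)$ is the unrestricted optimum. For $m\ge1$, put

$$R(N,m)=\frac{\max\{N^{1/2},(Nm)^{1/3}\}}{\sqrt{1+|\ln(m/\sqrt N)|}}.$$

**Definition 2.** System (2) achieves *ultimately bounded tracking* if $\|\varepsilon(t)\|\le\beta(\|\varepsilon(0)\|,t)+\bar\varepsilon$, where $\beta$ is of class $\mathcal{KL}$ and $\bar\varepsilon$ does not depend on the initial state.

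**Definition 3.** Split $\mathcal P$ into $\mathcal P_s$ and $\mathcal P_u$, and let $T_s,T_u$ be their activation times in an interval of length $T$. A signal belongs to $\Sigma(\theta,\tau)$ if there are constants $N_0,T_0$ such that every interval contains at most $N_0+T/\tau$ switchings and satisfies $T_u\le T_0+T_s/\theta$. A ratio $\theta>0$ is *sufficient* if, for some $\tau>0$, every signal in $\Sigma(\theta,\tau)$ gives ultimately bounded tracking.

## 3. Main results

We first record that a margin above 1 needs both repelling edges and asymmetry.

**Lemma 1.** For a cooperative mode, $Z$ has an eigenvalue in $[0,1]$. For any mode with symmetric $W$, $\lambda(Z)\le1$.

**Proof.** In the first case $NI-Z$ is nonnegative with row sums in $[N-1,N]$, so its Perron root lies in this interval. In the second case $\lambda(Z)\le\mathbf 1^\top Z\mathbf 1/N\le1$. ∎

The constructions use equitable partitions (Godsil and Royle, 2001). Divide the followers into groups $a$ of sizes $n_a$. Choose leader weights $d_a\in\{0,\pm1\}$ and integers $q_{ab}$ with $|q_{ab}|\le n_b$. Every member of $a$ receives the leader weight $d_a$, and an edge with the sign of $q_{ab}$ from each of the first $|q_{ab}|$ members of $b$. Self-loops do not affect $Z$ and are discarded. We say that $a$ *receives weight* $q_{ab}$ from $b$, and that its rate is $r_a=d_a+\sum_bq_{ab}$.

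**Lemma 2.** Suppose that, for every complex $z$ different from all $-r_a$, the equations

$$(z+r_a)x_a=\sum_bq_{ab}x_b \tag{3}$$

have only the zero solution. Then every eigenvalue of $Z$ is one of the $r_a$.

**Proof.** Let $Zx=-zx$ for such a $z$, and write this equation with the self-loops retained. Then $(z+r_a)x_i$ has the same value for all $i$ in group $a$. So $x$ is constant on groups, satisfies (3), and vanishes. ∎

The next lemma gives a nilpotent matrix with large gain and small entries. It uses the standard quadratic bent function (Rothaus, 1976).

**Lemma 3.** Let $k=4^n$ with $n\ge1$. There are vectors $\chi_1,\dots,\chi_{k-1}\in\{\pm1\}^k$, orthogonal to each other and to $\mathbf 1$, such that $B=\sum_{j=2}^{k-1}\chi_{j-1}\chi_j^\top$ satisfies $|B_{ab}|\le2\sqrt k$ for all $a,b$.

**Proof.** Index the coordinates by $\mathbb F_2^{2n}$. Multiplication by a primitive element of $\mathbb F_k$ is a linear map $T$ of this space. Hence the nonzero vectors can be listed as $v_1,\dots,v_{k-1}$ with $v_{j-1}=Tv_j$.

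Let $\omega(v)=(-1)^{v^{(1)}v^{(2)}+\dots+v^{(2n-1)}v^{(2n)}}$. For each $a$, the sum $\sum_v\omega(v)(-1)^{v\cdot a}$ is a product of $n$ factors $\pm2$, so it equals $\pm\sqrt k$.

Put $\chi_j(a)=e_j(-1)^{v_j\cdot a}$, where $e_1=1$ and $e_j=e_{j-1}\omega(v_j)$. Up to sign these are the nontrivial characters, which gives the orthogonality. Moreover,

$$B_{ab}=\sum_{j=2}^{k-1}\omega(v_j)(-1)^{v_j\cdot(T^\top a+b)}.$$

This sum omits only $v=0$ and $v=v_1$. Thus $|B_{ab}|\le\sqrt k+2\le2\sqrt k$. ∎

The matrix $B$ is nilpotent and $B\mathbf 1=0$. Given $y\in\mathbb C^k$, write $\eta_j=\chi_j^\top y/k$ and $\eta_k=0$. Replacing $y$ by $By/k$ replaces $\eta_j$ by $\eta_{j+1}$.

**Lemma 4.** In each case below there is a mode with margin at least $\nu$. In (b) and (c), $\ell\ge16$ is an integer and $k$ is the least power of 4 exceeding $\ell$.

- **(a)** For integers $\mu,j\ge1$ and $\nu=\mu(4^j-1)/3$, the mode has at most $15j\nu^2$ followers and exactly $\mu$ repelling edges.
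- **(b)** For $c=2^{\ell-4}$, an integer $L\ge\sqrt k$ and $\nu=cL$, it has at most $Ck\nu L$ followers and at most $17\sqrt k\,c\nu$ repelling edges.
- **(c)** For $\nu=2^{\ell-1}$, it has $(5+4\sqrt k)\nu$ followers.

**Proof.** Every group will have rate at least $\nu$, so it suffices to verify the hypothesis of Lemma 2. We use the same symbol for a group and for its variable in (3). Groups have size $2\nu$ unless stated otherwise. Put $w=\nu/(z+\nu)$.

*Cooperative blocks.* Given a factorization $\nu=cL$, put $s_i=2\nu-(i-1)c$ for $1\le i\le L+1$, and

$$\Pi_i=\prod_{l=1}^i\frac{s_l}{z+s_l},\qquad \Pi=\Pi_L,\qquad U=\frac1L\sum_{i=1}^L\Pi_i .$$

A *line* fed by a group $X=x_0$ consists of groups $x_1,\dots,x_L$, where $x_i$ receives weight $s_i$ from $x_{i-1}$. Its output is $x_L=\Pi X$.

A *tapped line* has one further group, which receives weight $c$ from each of $x_1,\dots,x_L$. This group is its output and equals $wUX$.

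A *ladder* with base $X=x_{L+1}$ also consists of groups $x_1,\dots,x_L$. Here $x_i$ receives weight $s_{i+1}$ from $x_{i+1}$. In addition, every $x_i$ receives the same *side input*: nonnegative weights of total $c$ from other groups and the leader. Let $\zeta$ be the corresponding weighted sum of variables, to which the leader contributes zero. Then

$$(z+s_i)x_i=s_{i+1}x_{i+1}+\zeta .$$

Solving this recursion for $s_ix_i$, with $s_1=2\nu$ and $s_{L+1}=\nu$, gives the output

$$x_1=\tfrac12\left(\Pi X+U\zeta/c\right). \tag{4}$$

*Closing the loop.* In (a) and (b) we start from a group $S$. We build from it a group $X$ and a group $O$ of size $c$ such that

$$O=-w\Pi X. \tag{5}$$

We then make $S$ the output of a final ladder. Its base is the output of a tapped line fed by $X$, and its side input is weight $c$ from $O$. By (4) and (5),

$$S=\tfrac12U(w\Pi X+O)=0.$$

It therefore suffices to arrange (5) and to check that $S=0$ forces all other variables to vanish.

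*(a)* Take $L=\nu$ and $c=1$. Put $X_0=S$. For $1\le i\le 2j$, let $X_i$ be the output of a ladder with base $X_{i-1}$ and the leader as side input. Then $X_i=2^{-i}\Pi^iS$. A series of $2j$ lines fed by $S$ gives $Y=\Pi^{2j}S$.

The single agent $O$ receives weight $\nu+\mu\le2\nu$ from $X_{2j}$ and weight $-\mu$ from $Y$. Since $\nu+\mu-4^j\mu=-2\nu$,

$$O=\frac w\nu\left((\nu+\mu)4^{-j}-\mu\right)\Pi^{2j}S=-w\Pi X_{2j-1}.$$

This is (5) with $X=X_{2j-1}$. Every variable is a multiple of $S$. There are $\mu$ repelling edges and $2(4j+2)\nu^2+2\nu+1\le15j\nu^2$ followers.

*(b)* Since $\ell\ge16$ and $k\le4\ell$, the number $t=c/(4k^{3/2})$ is a positive integer. Let $S_1=\Pi S$ be the output of a line. Let $S_2$ receive weight $\nu$ from $S_1$, so that $S_2=w\Pi S$. Take $k$ ladders with base $S_1$ and outputs $y_1,\dots,y_k$. Enlarge $S_1$ and each $y_b$ to size $17\sqrt k\,\nu$.

For each $b$, introduce two groups $V_b^\pm$ of size $2t\sqrt k=c/(2k)$. They receive weight $\pm16\sqrt k\,\nu$ from $y_b$ and weight $\nu\mp16\sqrt k\,\nu$ from $S_1$. Thus

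$$V_b^\pm=S_2\pm16\sqrt k\,w\,(y_b-S_1).$$

The side input of ladder $a$ consists of:

- weight $t|B_{ab}|$ from $V_b^{\operatorname{sgn}B_{ab}}$, for each $b$ with $B_{ab}\ne0$;
- the leader weight $d_a=(1+\chi_\ell(a))/2$;
- the remainder of the total $c$ from $S_2$.

The remainder is nonnegative because $t\sum_b|B_{ab}|\le c/2$. Using $B\mathbf 1=0$, we find

$$\zeta_a=(c-d_a)\,w\Pi S+\frac{4c}{k}\,w\,(By)_a .$$

Substitution into (4) and projection on $\chi_j$ give

$$\eta_j=wU\left(2\eta_{j+1}-[j=\ell]\,\frac{\Pi S}{4c}\right).$$

Since $4c=2^{\ell-2}$, it follows that $\eta_1=-2(wU)^\ell\Pi S$.

Produce $X=(wU)^\ell S$ by $\ell$ tapped lines in series, and $\Pi X$ by one more line. Let $O$ receive weight $\nu$ from the output of this line and weight $(\nu/k)\chi_1(b)$ from each $y_b$. Its rate is $\nu$, and $O=w(\Pi X+\eta_1)=-w\Pi X$, which is (5).

If $S=0$, then $y=(2wU/k)By$. Nilpotency gives $y=0$, and all other variables vanish.

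There are at most $Ck$ blocks, each with at most $C\nu L$ followers, even after the enlargements, because $L\ge\sqrt k$. The groups $V_b^\pm$ contain $c$ agents in total, each with at most $16\sqrt k\,\nu$ repelling edges. The $c$ agents of $O$ have $\nu/2$ each. There are no other repelling edges.

*(c)* Use a group $S$ of size $2\nu$, a group $F$ of size $3\nu$, and groups $y_1,\dots,y_k$ of size $4\nu/\sqrt k$. Let $p=-\sum_{j=1}^\ell2^{\ell-j}\chi_j$, so that $|p_a|\le2\nu-1$. Assign the weights as follows:

- $F$ receives $\nu$ from $S$.
- $S$ receives $\nu$ from $F$ and $(\nu/k)\chi_1(b)$ from each $y_b$.
- $y_a$ receives $(2\nu/k)B_{ab}$ from each $y_b$, $p_a$ from $S$, $\chi_\ell(a)$ from the leader, and $\nu-p_a-\chi_\ell(a)$ from $F$.

These weights are integers within the size limits, and every rate is $\nu$. Equations (3) give $F=wS$, $S=w(F+\eta_1)$ and

$$\eta_j=w\left(2\eta_{j+1}-[j\le\ell]\,2^{1-j}(S-F)-[j=\ell]\,F/\nu\right).$$

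Hence

$$\eta_1=-(w+\dots+w^\ell)(1-w)S-w^{\ell+1}S=-wS=-F.$$

It follows that $S=F=0$. Then $y=(2w/k)By$, so $y=0$. ∎

**Remark 1.** Construction (a) resembles Richardson extrapolation. One copy of a signal is attenuated by the leader and another is not. The agent $O$ extrapolates from the two copies and cancels what is left of the signal. With one repelling edge, the attenuation must be of order $1/\nu$. This takes about $\log_2\nu$ ladders of $2\nu^2$ agents each.

We turn to upper bounds. The first tool is the finite-dimensional form of an inequality of Carleman (1921).

**Lemma 5.** For a complex square matrix $K$, let $E=\frac12\|K\|_F^2-\operatorname{Re}\operatorname{tr}K$. Then $|\det(I-K)|\le e^E$. If $I-K$ is invertible, then also

$$|\det(I-K)|\,\|(I-K)^{-1}\|\le e^{E+1/2}.$$

**Proof.** The singular values $s_i$ of $I-K$ satisfy $\sum_i(s_i^2-1)=2E$. Multiply the inequalities $s_i\le e^{(s_i^2-1)/2}$ over all of them, or over all but the smallest. ∎

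The second tool shows that a few edges have little effect on $\operatorname{tr}e^{-tZ}$ at short times.

**Lemma 6.** Let a mode have at most $m$ repelling edges, where $m\ge1$, and let $\rho=\max\{0,-\min_ir_i\}$. Obtain $W'$ by setting at most $2m$ entries of $W$ to zero. Then, for $0<t\le(2m)^{-1/2}$,

$$\left|\operatorname{tr}e^{-tZ}-\operatorname{tr}e^{-t(D-W')}\right|\le11\,mt^2e^{\rho t}.$$

**Proof.** Let $Y(s)=\exp\big(s(|W|-D-\rho I)\big)\ge0$ and $v_i=1+2m_it$. By (1) and $2mt\le1/t$,

$$(|W|v)_i\le r_i+2m_i+2mt\le(r_i+\rho+1/t)v_i .$$

Hence $Y(s)\mathbf 1\le Y(s)v\le ev$ for $0\le s\le t$. For $i\ne j$, we have $Y_{ji}(0)=0$ and $\dot Y_{ji}\le\sum_lY_{jl}|a_{li}|\le ev_j$. Thus $Y_{ji}(t)\le etv_j$.

Suppose $o_j$ entries are deleted in column $j$. Combining the row-sum bound with the entrywise bound gives

$$\sum_i|W-W'|_{ij}Y_{ji}(t)\le ev_j\min\{1,o_jt\}\le et(o_j+2m_j).$$

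These bounds sum over $j$ to at most $4emt$.

For $s\in[0,1]$, put $W_s=W'+s(W-W')$. Since $|W_s|\le|W|$, we have $|e^{-t(D-W_s)}|\le e^{\rho t}Y(t)$. The derivative of $\operatorname{tr}e^{-t(D-W_s)}$ in $s$ is $t\operatorname{tr}\big((W-W')e^{-t(D-W_s)}\big)$. Its modulus is at most $4emt^2e^{\rho t}$, and $4e<11$. ∎

**Lemma 7.** Let $0<\delta\le1$. For $N$ sufficiently large in terms of $\delta$, and $1\le m\le N^{2-\delta}$,

$$\Lambda(N,m)\le(C/\delta)\,R(N,m).$$

**Proof.** Consider a mode with at most $m$ repelling edges and margin $\lambda\ge R(N,m)$. We shall find two analytic functions, each of modulus 1 at some point of $[-1,0]$. We bound them on vertical lines to the left and to the right of this interval, and apply the three-lines theorem.

*Step 1: all rates are large.* Put $t_*=2\ln N/\lambda$. Then

$$mt_*^2\le4(\ln N)^2(1+2\ln N)N^{-\delta/3},$$

so for large $N$,

$$N^{-1}+11mt_*^2\le N^{-\delta/4}\le\tfrac12. \tag{6}$$

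Apply Lemma 6 with $W'$ the positive part of $W$. Since $W'\ge0$ and $|\operatorname{tr}e^{-t_*Z}|\le Ne^{-\lambda t_*}=1/N$,

$$e^{-t_*\min_ir_i}\le\operatorname{tr}e^{-t_*(D-W')}\le N^{-\delta/4}e^{\rho t_*}.$$

This is impossible if $\min_ir_i\le0$. Hence $\rho=0$, and

$$r_i\ge\gamma:=\delta\lambda/8\quad\text{for all }i .$$

For large $N$ we also have $8\le\gamma\le N$ and $m\le\gamma^2/8$. It remains to prove $\gamma\le CR(N,m)$.

At each follower $i$, delete the $m_i$ repelling incoming edges and $m_i$ of the positive ones. This is possible because $r_i>0$. The result is a cooperative mode with the same rates. Write its matrix as $M=D-W_0$, and put $W_1=W-W_0$. Row $i$ of $W_1$ has at most $2m_i$ nonzero entries. Define

$$f(z)=\frac{\det(zI+M)}{\det(zI+Z)},\qquad g(z)=\frac1N\mathbf 1^\top(zI+Z)^{-1}d,\qquad \Delta=(zI+D)^{-1}.$$

Both $f$ and $g$ are analytic and bounded on $\operatorname{Re}z\ge-\gamma/4$. By (1), $g(0)=1$. By Lemma 1, $f$ has a zero in $[-1,0]$.

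*Step 2: the left line.* On $\operatorname{Re}z>-\gamma$, the function

$$\det(I-\Delta W)=\frac{\det(zI+Z)}{\prod_i(z+r_i)}$$

has no zeros or poles. It equals $1+O(|z|^{-2})$ at infinity, because $W$ has zero diagonal. Cauchy's theorem, applied to its logarithm, shows that $H(z)=\ln|\det(I-\Delta W)|$ has integral zero along $\operatorname{Re}z=-\gamma/2$.

For $\operatorname{Re}z\ge-\gamma/2$ and $y=\operatorname{Im}z$, Lemma 5 and (1) give

$$2H(z)\le\|\Delta W\|_F^2\le\Gamma(y):=\sum_i\frac{r_i+2m_i}{r_i^2/4+y^2}.$$

Now $\sum_i(r_i+2m_i)/r_i\le N+2m/\gamma\le2N$. Therefore $\Gamma\le8N/\gamma$ and $\int\Gamma\,dy\le4\pi N$. On the line $\operatorname{Re}z=-\gamma/2$, we obtain

$$\int|H|\,dy=2\int\max\{H,0\}\,dy\le4\pi N.$$

The Poisson kernel at distance $\gamma/4$ is at most $4/(\pi\gamma)$. So $|H|\le16N/\gamma$ on $\operatorname{Re}z=-\gamma/4$.

We have $f=\det(I-\Delta W_0)/\det(I-\Delta W)$ and $|g|\le\|(I-\Delta W)^{-1}\|\,\|\Delta\|$. Lemma 5 now yields

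$$|f-1|,\ |g|\le e^{21N/\gamma}\qquad\text{on }\operatorname{Re}z=-\gamma/4 .$$

Suppose that $f-1$ or $g$ has modulus at most $s<1$ on a line $\operatorname{Re}z=x\ge1$. The point where that function has modulus 1 is at distance at least $\gamma/8$ from the left line and at most $2x$ from the right line. The three-lines theorem gives

$$\ln(1/s)\le336\,xN/\gamma^2. \tag{7}$$

*Step 3: the right line.* Let $\operatorname{Re}z=x\in[1,N]$, and put $q=m/\gamma$ and $b=q/x$. Write

$$G=(zI+M)^{-1}=\Delta+G_1,\qquad G_1=GW_0\Delta=\sum_{n\ge1}(\Delta W_0)^n\Delta .$$

Both $|G|$ and $|G_1|$ are dominated by $(xI+M)^{-1}$, whose row sums are at most $1/x$. Since $W_0$ has entries in $\{0,1\}$, every entry of $G_1$ has modulus at most $1/(x\gamma)$.

For row vectors, define $\|p\|_*=\max\{\|p\|_1,\gamma\|p\|_\infty/2\}$. The rows of $G_1$ have norm at most $1/x$. So does $\mathbf 1^\top G/N$, because $x\le N$. Furthermore,

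$$\|pW_1\Delta\|_\infty\le\|p\|_1/\gamma,\qquad \|pW_1\Delta\|_1\le2m\|p\|_\infty/\gamma .$$

As $m\le\gamma^2/8$, this gives $\|pW_1\Delta\|_*\le\frac12\|p\|_*$. Thus $Q=(I-W_1\Delta)^{-1}$ exists, and right multiplication by $Q$ at most doubles the norm. For $K=W_1G_1Q$ and $p=\mathbf 1^\top GQ/N$, we get

$$|K_{ij}|\le\frac{8m_i}{x\gamma},\quad |(Kd)_i|\le\frac{4m_i}x,\quad \|p\|_1\le\frac2x,\quad\|p\|_\infty\le\frac4{x\gamma}. \tag{8}$$

The factorization $zI+Z=(I-K)Q^{-1}G^{-1}$ gives

$$g=pd+p(I-K)^{-1}Kd,\qquad 1/f=\det(I-K)\det(I-W_1\Delta).$$

Only rows with $m_i>0$ are nonzero in $K$. On these indices put $\tilde K_{ij}=K_{ij}\sqrt{m_j/m_i}$. Then $\det(I-K)=\det(I-\tilde K)$. By (8) and Cauchy–Schwarz,

$$\|\tilde K\|_F\le8b,\qquad|\operatorname{tr}\tilde K|\le8b,\qquad|g|\le\frac{2+16b\,\|(I-\tilde K)^{-1}\|}{x}. \tag{9}$$

Lemma 5 gives $|\det(I-W_1\Delta)|\le e^{m/\gamma^2}\le2$. Applying it also to $\tilde K$, we obtain

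$$\frac1{|f(z)|}\le e^{C(1+b^2)},\qquad\|(I-\tilde K)^{-1}\|\le|f(z)|\,e^{C(1+b^2)}. \tag{10}$$

We still need an upper bound on $|f(z)|$. It comes from nonnegativity of traces, a constraint familiar from the spectral theory of nonnegative matrices (Boyle and Handelman, 1991). Let $\psi(t)=\operatorname{tr}e^{-tZ}-\operatorname{tr}e^{-tM}$. Frullani's integral, applied to the eigenvalues, gives

$$\ln|f(z)|=\operatorname{Re}\int_0^\infty\psi(t)e^{-zt}\,\frac{dt}t .$$

For $t\le t_*$, Lemma 6 gives $\psi(t)\le11mt^2$. For $t\ge t_*$, we have $\psi(t)\le Ne^{-\lambda t}$, because $e^{-tM}\ge0$. By (6), $\int_0^\infty\max\{\psi,0\}\,dt/t\le1$. Since $|\psi|=2\max\{\psi,0\}-\psi$,

$$\ln|f(z)|\le\int_0^\infty|\psi(t)|e^{-xt}\,\frac{dt}t\le2-\ln|f(x)|\le C(1+b^2).$$

The last inequality is (10) at the real point $x$. By (9) and (10), there is thus an absolute constant $C_1\ge1$ such that $|g|\le x^{-1}e^{C_1(1+b^2)}$ on the whole line. Then (7) yields

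$$\ln x-C_1(1+q^2/x^2)\le336\,xN/\gamma^2,\qquad1\le x\le N. \tag{11}$$

If $q\le1/64$, we use $f$ on the line $\operatorname{Re}z=1$ instead. There $|(W_1G)_{ij}|\le4m_i/\gamma$. Expanding $1/f=\det(I-W_1G)$ in principal minors gives $|1/f-1|\le\sum_{n\ge1}(4q)^n$. Hence $|f-1|\le8q\le\sqrt q$, and (7) yields

$$\ln(1/q)\le672\,N/\gamma^2. \tag{12}$$

*Step 4: choosing the line.* Put $u=m/\sqrt N$ and $v=\gamma/\sqrt N$, so that $u=qv$. Let $q_0$ be a sufficiently large absolute constant.

Suppose $q<q_0$. Taking $x=\max\{q_0,e^{2C_1+1}\}$ in (11) gives $v\le C$. Together with (12), this gives $v^2(1+|\ln q|)\le C$. Since $v$ is bounded, so is $v^2|\ln v|$. Therefore $v^2(1+|\ln u|)\le C$.

Suppose $q\ge q_0$. Take $x=2q\sqrt{C_1/\ln q}$, which lies in $[1,q]\subset[1,N]$. The left side of (11) is at least $\frac12\ln q$. Thus $v^2(\ln q)^{3/2}\le Cq$, or equivalently

$$v\le Cu^{1/3}/\sqrt{\ln q}.$$

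Also $u=qv\le Cq^{3/2}$. If $u\ge1$, this gives $1+\ln u\le C\ln q$. If $u<1$, then directly $v\le u\le(1+|\ln u|)^{-1/2}$.

In every case $v\le C\max\{1,u^{1/3}\}/\sqrt{1+|\ln u|}$, which is $\gamma\le CR(N,m)$. ∎

The constructions and the bounds now combine to give the optimal margin.

**Theorem 1.** For modes with one leader and weights in $\{0,\pm1\}$, the following hold.

1. $\Lambda(N,0)=1$.
2. Let $0<\delta\le1$. For $N$ sufficiently large in terms of $\delta$, and all $1\le m\le N^{2-\delta}$,
$$C^{-1}R(N,m)\le\Lambda(N,m)\le(C/\delta)\,R(N,m).$$
In particular, $\Lambda(N,1)\asymp\sqrt{N/\ln N}$.
3. As $N\to\infty$,
$$C^{-1}\frac N{\sqrt{\ln N}}\le\Lambda(N,N^2)\le(1+o(1))\frac N{\sqrt{\ln N}}.$$

**Proof.** Part 1 follows from Lemma 1 and the star $Z=I$.

Any mode in Lemma 4 can be enlarged by adding followers that receive $\nu$ positive edges from the original followers and send none. Each adds the eigenvalue $\nu$. It is therefore enough to use at most $N$ followers.

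The upper bound in part 2 is Lemma 7. For the lower bound, put $u=m/\sqrt N$ and $R=R(N,m)$.

Suppose $u\le1$. Let $\nu_0=R/6$, which is at least 1 for large $N$, and let $\mu=\min\{m,\lfloor\nu_0\rfloor\}$. Choose the largest $j$ with $\nu=\mu(4^j-1)/3\le\nu_0$. Then $\nu\ge\nu_0/5$. Also $4^{j-1}\le\max\{2,1/u\}$, so $j\le2(1+|\ln u|)$. Hence $15j\nu^2\le N$, and Lemma 4(a) gives a margin of at least $R/30$.

Suppose $u>1$. Choose the least $\ell\ge16$ with $c=2^{\ell-4}\ge u^{2/3}$. Then $c\asymp u^{2/3}$ and $k\asymp1+\ln u$. Put $L=\lfloor\vartheta\sqrt{N/(kc)}\rfloor$, where $\vartheta$ is a small absolute constant. Since $N/c\ge N^{2\delta/3}/C$, we have $L\ge\sqrt k$ for large $N$. Lemma 4(b) uses at most $C\vartheta^2N$ followers and at most $17\vartheta c^{3/2}\sqrt N\le C\vartheta m$ repelling edges. Both budgets are met for small $\vartheta$. The margin is at least $cL\asymp\sqrt{Nc/k}\asymp R$.

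For the lower bound in part 3, apply Lemma 4(c) with the largest $\ell$ such that $(5+8\sqrt\ell)2^{\ell-1}\le N$.

For the upper bound, we estimate the departure from normality by the skew part, as in Gil' (2003). Let $\lambda=\lambda(Z)>0$. Take a Schur form $Z_0+T$ of $Z$, with $Z_0$ diagonal and $T$ strictly upper triangular. Then

$$2\|T\|_F^2\le\|Z-Z^\top\|_F^2\le4N^2 .$$

Since $Z^{-1}d=\mathbf 1$ and $\|d\|\le\|\mathbf 1\|$, Lemma 5 with $K=-Z_0^{-1}T$ gives

$$1\le\|Z^{-1}\|\le\lambda^{-1}e^{1/2+N^2/\lambda^2}.$$

Thus $\lambda^2(\ln\lambda-\frac12)\le N^2$, which proves the claim. ∎

**Remark 2.** The first repelling edge raises the optimal margin from 1 to order $\sqrt{N/\ln N}$. The next $\sqrt N$ edges together gain only a further factor of order $\sqrt{\ln N}$. Beyond that, the margin grows as the cube root of $m$, up to the logarithmic factor. For general $m=N^{2-o(1)}$, monotonicity gives $\Lambda(N,m)=N^{1-o(1)}$, but we do not determine the order throughout that range.

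We now return to the open system. Part 1 below is the standard average dwell time argument (Hespanha and Morse, 1999; Zhai et al., 2000), which Xue, Xiong and Song (2025) apply with cooperative stabilizing modes.

**Theorem 2.** Write $\alpha=\alpha(A)$.

1. Suppose that the modes in $\mathcal P_s$ have margin at least $\lambda_s$, where $\kappa\lambda_s>\alpha$. Suppose that those in $\mathcal P_u$ have margin at least $-\lambda_u$, where $\lambda_u\ge0$. Then, whatever the edge signs, mode sizes and matrices $\Xi$, every ratio
$$\theta>\frac{\alpha+\kappa\lambda_u}{\kappa\lambda_s-\alpha}$$
is sufficient.
2. Consider systems with two modes on $N$ followers and $\Xi=I$. The mode in $\mathcal P_u$ is the repelling star $Z=-I$. The mode in $\mathcal P_s$ may be chosen freely among those with at most $m$ repelling edges. Some choice admits a sufficient ratio if and only if $\kappa>\alpha/\Lambda(N,m)$. In that case, the infimum of the sufficient ratios over all choices is
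$$\frac{\alpha+\kappa}{\kappa\Lambda(N,m)-\alpha}.$$

**Proof.** The system matrix of a mode has spectral abscissa $\alpha-\kappa\lambda(Z)$. Choose $0<a<\kappa\lambda_s-\alpha$ and $b>\alpha+\kappa\lambda_u$ with $b<\theta a$. As $\mathcal P$ is finite, there is $\mu\ge1$ such that the transition matrix over an interval with $n$ switchings has norm at most $\mu^{n+1}e^{bT_u-aT_s}$. For signals in $\Sigma(\theta,\tau)$,

$$bT_u-aT_s\le(a+b)T_0-\frac{\theta a-b}{1+\theta}\,T.$$

For large $\tau$, the transition matrices therefore decay exponentially, uniformly over all intervals. The number of impulses per unit time is bounded. Variation of constants proves part 1.

In part 2, sufficiency follows by choosing a mode of margin $\Lambda(N,m)$. For necessity, let the chosen mode have margin $\lambda\le\Lambda(N,m)$. Take an eigenvector $x$ of its matrix $Z$ whose eigenvalue has real part $\lambda$, and an eigenvector $v$ of $A$ whose eigenvalue has real part $\alpha$. Then $x\otimes v$ is an eigenvector of both system matrices.

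Alternate the chosen mode for time $\theta T$ with the star for time $T$. For any $\tau$, this signal lies in $\Sigma(\theta,\tau)$ when $T$ is large. Without perturbations, each period multiplies the norm of $x\otimes v$ by

$$\exp\big(T(\alpha+\kappa-\theta(\kappa\lambda-\alpha))\big).$$

If this exceeds 1, the real or imaginary part is an unbounded solution. A sufficient ratio must therefore satisfy $\theta(\kappa\Lambda(N,m)-\alpha)\ge\alpha+\kappa$. ∎

**Remark 3.** With cooperative stabilizing modes, the gain condition forces $\kappa>\alpha(A)$. Allowing $m$ repelling edges in stabilizing modes with $N$ followers divides this threshold by $\Lambda(N,m)$. When $\alpha(A)=0$, it divides the ratio threshold by the same factor. Theorem 1 gives the order of this factor.

**Remark 4.** These gains concern asymptotic rates in designed topologies. The constructions rely on exact cancellation, and we claim no improvement in transients or in the required dwell time. The worst-case response to constant perturbations cannot improve. For scalar agents with $A=0$ and any fixed mode of positive margin, the input $h=\kappa d$ drives the error to $\mathbf 1$, whose norm is at least $\|h\|/\kappa$. The cooperative star already attains this static gain $1/\kappa$.

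## 4. Illustrative example

The effect is visible with six followers, where it can be computed by hand. Give the followers positive edges from the following agents.

| Follower | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Positive edges from | 0, 6 | 0, 6 | 0, 1 | 0, 1 | 1, 2 | 0, 3, 4 |

Add an edge of weight $a$ from 5 to 6. There are four directed cycles, all triangles through agent 6, with weights $1,1,a,a$. Hence

$$\det(Z-sI)=(2-s)^3\big[(3+a-s)(2-s)^2-2-2a\big].$$

For $a=1$ the margin is about $0.87$. For $a=0$ it is 1, the cooperative optimum. For $a=-1$ the cycles cancel and all six eigenvalues equal 2.

Take $\alpha(A)=0.025$ and $\kappa=2.95$, the values in the simulation of Xue, Xiong and Song (2025), and use the repelling star as the destabilizing mode. By Theorem 2, the best cooperative mode has ratio threshold $2.975/2.925\approx1.02$. The mode with $a=-1$ has threshold $2.975/5.875\approx0.51$. It also lowers the gain threshold from $0.025$ to $0.0125$.

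## 5. Conclusion

For one leader and weights $\pm1$, we have found the order of the largest tracking margin with at most $m\le N^{2-\delta}$ repelling edges, and with unrestricted $m$. Requiring stabilizing modes to be cooperative gives up a factor of order $N/\sqrt{\ln N}$ in the margin that governs the gain and activation time ratio conditions. A single repelling edge already recovers a factor of order $\sqrt{N/\ln N}$. It remains open to find the exact order throughout $m=N^{2-o(1)}$, and to determine how much of the speed-up can be kept under unplanned departures.
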